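# A CONTRACTION PROOF OF THE UPDATE ESTIMATES FOR PERTURBED NONSMOOTH EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the error estimates of Griesse, Grund and Wachsmuth for three first-order updates of the solution to a parameter-dependent projection equation. The linear operator in the equation is assumed monotone on $L^2$ and, at the reference parameter, bounded from some $L^q$, $q<\infty$, to $L^\infty$. The data are assumed Bouligand differentiable at that parameter, with a Lipschitz bound, in the $L^\infty$ norm and its operator norm. A relaxed form of the equation is shown to be a contraction for an equivalent norm on $L^\infty$. The $L^\infty$ estimate for the adjoint-based update follows by inserting that update into the equation. The $L^p$ estimates, $p<\infty$, for the other two updates and the Bouligand differentiability of the solution are obtained as consequences.

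## 1. Introduction

This note concerns the equation

$$u=\Pi_{[a,b]}\big(g(\theta)-G(\theta)u\big) \tag{$\mathcal O_\theta$}$$

for $u\in L^2(D)$. Here $\Pi_{[a,b]}$ truncates a function at the bounds $a$ and $b$, $G(\theta)$ is a monotone linear smoothing operator, and $\theta$ is a parameter. The model case is the optimality condition of a linear–quadratic control problem with control bounds. We write $u[\theta]$ for the solution and $\phi[\theta]=g(\theta)-G(\theta)u[\theta]$ for the adjoint variable.

Starting from the values $u_0$, $\phi_0$ at a reference parameter $\theta_0$, Griesse, Grund and Wachsmuth [4] approximate $u[\theta]$ by

$$\begin{aligned}
\mathcal C_1(\theta)&=u_0+u'[\theta_0](\theta-\theta_0),\\
\mathcal C_2(\theta)&=\Pi_{[a,b]}\big(u_0+u'[\theta_0](\theta-\theta_0)\big),\\
\mathcal C_3(\theta)&=\Pi_{[a,b]}\big(\phi_0+\phi'[\theta_0](\theta-\theta_0)\big),
\end{aligned}$$

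where primes denote Bouligand derivatives (B-derivatives). Their main result [4, Theorem 7.1] states that all three errors are $o(\|\theta-\theta_0\|)$ in $L^p(D)$ for $2\le p<\infty$, and that for $\mathcal C_3$ this also holds in $L^\infty(D)$. In addition, $\mathcal C_2$ and $\mathcal C_3$ are feasible, and $\mathcal C_2$ is at least as accurate as $\mathcal C_1$. We prove this theorem, including the existence of the derivatives, under assumptions (A1)–(A3) below, which follow from those of [4].

The proof in [4] is the simplest complete one that we know of. It starts from the existence theory for variational inequalities and bootstraps boundedness and stability through a scale of $L^p$ spaces. It then differentiates the projection, using Egorov's theorem and a chain rule for B-derivatives. Next it differentiates $u[\cdot]$, which needs a further stability estimate, and then $\phi[\cdot]$. The estimate for $\mathcal C_3$ comes last.

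We replace this chain by two steps.

1. A relaxed form of $(\mathcal O_\theta)$ is a contraction for a norm $\|\cdot\|_\infty+\lambda\|\cdot\|_2$, whatever the bounds are. Banach's fixed point theorem then gives bounded solutions and $L^\infty$ stability, for the equation and its derivative problem at once.
2. The function $\mathcal C_3(\theta)$ solves $(\mathcal O_\theta)$ exactly after a change of $g(\theta)$ that is $o(\|\theta-\theta_0\|)$ in $L^\infty(D)$. By the first step, its error is of the same order.

Thus the strongest estimate is proved first, and the others follow from it. No bootstrapping, chain rule or convergence of subsequences is involved. Two of the seven numbered hypotheses of [4] are not needed.

Other approaches to differentiability address different parts of the problem. The implicit function theorems of Robinson [10] and Dontchev [2] transfer properties from a linearized problem to a nonlinear one; see [8] for B-differentiability in semilinear control. Here the linearized problem is again a projection equation of the above form, so its analysis would remain to be done. The elementary method of Christof and G. Wachsmuth [1] applies to far more general variational inequalities. It assumes a Lipschitz estimate and yields directional derivatives, whereas we need a remainder estimate that is uniform in the direction.

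The ingredients of our argument have precedents. The relaxed iteration in $L^2$ is the classical one of Lions and Stampacchia [7]. The device of tuning a weight in the norm, so that two inequalities combine into a one-step contraction, is borrowed from Hairer and Mattingly's proof of Harris' theorem [5]. Reading an approximate solution as an exact solution for perturbed data is standard in stability analysis, see for instance [3]. Lemma 4.1 is a quantitative form of a known fact [4, 9], and its proof is of the type used for semismooth Newton methods [6, 11]. The insight that $G$ turns the $L^q$ remainder of the projection into an $L^\infty$ remainder is due to [4]. Our contribution is the contraction in $L^\infty(D)$ and the direct route from it to the theorem.

Section 2 lists the assumptions, and Section 3 contains the contraction argument. The derivative problem is set up in Section 4, and the theorem is proved in Section 5. Section 6 specializes the estimate to optimal control.

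## 2. Problem Setting

Let $D$ be a measure space of finite measure $|D|$, for example a bounded domain in $\mathbb R^N$. We abbreviate $L^p=L^p(D)$, with norm $\|\cdot\|_p$, and write $\|\cdot\|_{p\to q}$ for the norm of $\mathcal L(L^p,L^q)$.

Two measurable functions $\alpha,\beta:D\to[-\infty,\infty]$ are called *admissible bounds* if $\alpha\le w\le\beta$ a.e. for some $w\in L^\infty$. The projection $\Pi_{[\alpha,\beta]}y=\max\{\alpha,\min\{y,\beta\}\}$ satisfies

$$|\Pi_{[\alpha,\beta]}y-\Pi_{[\alpha,\beta]}z|\le|y-z|\quad\text{a.e.} \tag{2.1}$$

Since it fixes $w$, it maps every $L^p$ into itself. We fix admissible bounds $a,b$ and put $U_{\rm ad}=\{u\in L^2:a\le u\le b\text{ a.e.}\}$.

The parameter $\theta$ lies in a normed space $\Theta$, and $\theta_0\in\Theta$ is fixed. We always write $h=\theta-\theta_0$, $g_0=g(\theta_0)$ and $G_0=G(\theta_0)$. The symbols $O$ and $o$ refer to $\|h\|\to0$.

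**Definition 2.1.** *A map $F$ from a neighborhood of $\theta_0$ into a normed space $Y$ is B-differentiable at $\theta_0$ if there is a positively homogeneous map $F'(\theta_0):\Theta\to Y$ with*

$$\|F(\theta)-F(\theta_0)-F'(\theta_0)h\|_Y=o(\|h\|).$$

The B-derivative is unique, because $F'(\theta_0)h$ is the one-sided directional derivative. Our assumptions are the following.

**(A1)** For each $\theta$, we have $g(\theta)\in L^\infty$, the linear operator $G(\theta)$ is bounded on $L^2$ and on $L^\infty$, and $\langle G(\theta)w,w\rangle\ge0$ for all $w\in L^2$.

**(A2)** $G_0$ is bounded from $L^q$ to $L^\infty$ for some $q\in[2,\infty)$.

**(A3)** The maps $g:\Theta\to L^\infty$ and $G:\Theta\to\mathcal L(L^\infty,L^\infty)$ are B-differentiable at $\theta_0$, and

$$\|g(\theta)-g_0\|_\infty+\|G(\theta)-G_0\|_{\infty\to\infty}=O(\|h\|).$$

**Remark 2.2.** The hypotheses of [4, Section 2] imply (A1)–(A3) at every $\theta_0$. There, $G(\theta)$ is bounded and monotone on $L^2$, and by hypothesis (4) it is bounded from $L^p$ to $L^\infty$ for all $p>p_0$. This gives (A1) and (A2). Hypotheses (1), (2) and (6) give the B-differentiability of $g$ and the two Lipschitz bounds. Hypothesis (7) makes $G$ B-differentiable into $\mathcal L(L^{p_0+\delta},L^\infty)$, and hence into $\mathcal L(L^\infty,L^\infty)$.

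We do not use hypothesis (3), the smoothing from $L^p$ to $L^{p+\delta}$, or hypothesis (5), the Lipschitz continuity of $G$ into $\mathcal L(L^2,L^2)$.

## 3. Lipschitz Stability with Respect to the Data

In this section, $P=\Pi_{[\alpha,\beta]}$ is the projection for arbitrary admissible bounds. We study

$$v=P\big(f-G(\theta)v\big). \tag{3.1}$$

The relation $v=P(v+z)$ means that $\alpha\le v\le\beta$, with $v=\beta$ where $z>0$ and $v=\alpha$ where $z<0$. It is therefore unchanged when $z$ is multiplied by a number $t>0$. Taking $z=f-G(\theta)v-v$, we see that for each $t>0$, equation (3.1) is equivalent to

$$v=T_f(v):=P\big((1-t)v-tG(\theta)v+tf\big). \tag{3.2}$$

**Lemma 3.1.** *Assume (A1). For all $\theta\in\Theta$ and $f\in L^2$, equation (3.1) has exactly one solution in $L^2$.*

*Proof.* Put $M=\|G(\theta)\|_{2\to2}$ and $t=1/(1+M^2)\in(0,1]$. Then $(1-t)^2+t^2M^2=1-t\le(1-t/2)^2$. Expanding the square and dropping the mixed term, which is nonpositive by monotonicity, we get

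$$\|(1-t)w-tG(\theta)w\|_2\le\big(1-\tfrac t2\big)\|w\|_2 . \tag{3.3}$$

By (2.1), $T_f$ is a contraction on $L^2$. □

In particular, $u[\theta]$ and $\phi[\theta]$ are well defined. We now show that near $\theta_0$ the same iteration contracts on $L^\infty$, for a suitable norm.

**Proposition 3.2.** *Assume (A1) and (A2). There is a constant $L>0$, independent of the bounds, such that the following holds whenever $\|G(\theta)-G_0\|_{\infty\to\infty}\le1/L$. For $f_1,f_2\in L^\infty$, the corresponding solutions $v_1,v_2$ of (3.1) lie in $L^\infty$, and*

$$\|v_1-v_2\|_\infty\le L\,\|f_1-f_2\|_\infty .$$

*Proof.* By (A2) and Young's inequality, there is $c_0>0$ such that

$$\|G_0w\|_\infty\le\|G_0\|_{q\to\infty}\,\|w\|_\infty^{1-2/q}\,\|w\|_2^{2/q}\le\tfrac12\|w\|_\infty+c_0\|w\|_2 \tag{3.4}$$

for all $w\in L^\infty$. Define

$$\|w\|_*=\|w\|_\infty+4c_0\|w\|_2,\qquad L=8\big(1+4c_0|D|^{1/2}\big).$$

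Then $\|w\|_\infty\le\|w\|_*\le\frac L8\|w\|_\infty$, and $P$ is nonexpansive for $\|\cdot\|_*$ by (2.1).

Take the value of $t$ chosen for $\theta_0$ in the proof of Lemma 3.1. From (3.3) and (3.4),

$$\begin{aligned}
\|(1-t)w-tG_0w\|_*&\le\big(1-\tfrac t2\big)\|w\|_\infty+tc_0\|w\|_2+4c_0\big(1-\tfrac t2\big)\|w\|_2\\
&\le\big(1-\tfrac t4\big)\|w\|_* .
\end{aligned}$$

The condition on $\theta$ gives $\|(G(\theta)-G_0)w\|_*\le\frac18\|w\|_*$. Hence, for all $w_1,w_2\in L^\infty$,

$$\|T_{f_1}(w_1)-T_{f_2}(w_2)\|_*\le\big(1-\tfrac t8\big)\|w_1-w_2\|_*+t\,\|f_1-f_2\|_* .$$

In particular, each $T_{f_i}$ is a contraction on $(L^\infty,\|\cdot\|_*)$. Its fixed point solves (3.1), so it equals $v_i$. Choosing $w_i=v_i$ yields $\|v_1-v_2\|_*\le8\|f_1-f_2\|_*\le L\|f_1-f_2\|_\infty$. □

## 4. The Derivative Problem

From now on, (A1)–(A3) are in force. Proposition 3.2 then applies to all $\theta$ near $\theta_0$. In particular, $u_0=u[\theta_0]$ and $\phi_0=g_0-G_0u_0$ lie in $L^\infty$, and $u_0=\Pi_{[a,b]}\phi_0$. As in [4], we introduce the admissible bounds

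$$\widehat a=\begin{cases}-\infty&\text{where }a<\phi_0\le b,\\0&\text{elsewhere,}\end{cases}\qquad
\widehat b=\begin{cases}+\infty&\text{where }a\le\phi_0<b,\\0&\text{elsewhere.}\end{cases}$$

Let $d(x)$ be the smallest nonzero value among $1$, $|\phi_0(x)-a(x)|$ and $|\phi_0(x)-b(x)|$, and put

$$\omega(s)=\big|\{x\in D:d(x)<s\}\big|.$$

Since $d>0$ and $|D|<\infty$, we have $\omega(s)\to0$ as $s\downarrow0$.

**Lemma 4.1.** *For $\psi\in L^\infty$, the function $r=\Pi_{[a,b]}(\phi_0+\psi)-\Pi_{[a,b]}\phi_0-\Pi_{[\widehat a,\widehat b]}\psi$ satisfies $|r|\le|\psi|$ a.e. and*

$$\|r\|_p\le\omega(\|\psi\|_\infty)^{1/p}\,\|\psi\|_\infty\qquad\text{for }1\le p<\infty .$$

*Proof.* Both $\Pi_{[a,b]}(\phi_0+\psi)-\Pi_{[a,b]}\phi_0$ and $\Pi_{[\widehat a,\widehat b]}\psi$ lie between $0$ and $\psi$. Thus $|r|\le|\psi|$.

At a fixed point of $D$, the scalar function $s\mapsto\Pi_{[a,b]}(\phi_0+s)-\Pi_{[a,b]}\phi_0$ is piecewise affine, with kinks only at $a-\phi_0$ and $b-\phi_0$. So it is linear on $[0,d]$, with slope $1$ if $a\le\phi_0<b$ and slope $0$ otherwise. It is also linear on $[-d,0]$, with slope $1$ if $a<\phi_0\le b$ and slope $0$ otherwise. It therefore agrees with $\Pi_{[\widehat a,\widehat b]}s$ for $|s|\le d$. Hence $r$ vanishes outside $\{d<\|\psi\|_\infty\}$, and the estimate follows. □

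For $h\in\Theta$, put $f_h=g'(\theta_0)h-(G'(\theta_0)h)u_0\in L^\infty$. By Lemma 3.1 and Proposition 3.2, the system

$$\widehat u=\Pi_{[\widehat a,\widehat b]}\widehat\phi,\qquad\widehat\phi=f_h-G_0\widehat u \tag{4.1}$$

has a unique solution $(\widehat u,\widehat\phi)\in L^\infty\times L^\infty$. The maps $h\mapsto f_h$ and $\Pi_{[\widehat a,\widehat b]}$ are positively homogeneous. By uniqueness, so are $h\mapsto\widehat u$ and $h\mapsto\widehat\phi$.

By (A3), $g'(\theta_0)h$ and $G'(\theta_0)h$ differ by $o(\|h\|)$ from increments of size $O(\|h\|)$. Thus $\|f_h\|_\infty=O(\|h\|)$. For zero data, (4.1) has the solution zero, so Proposition 3.2 gives $\|\widehat u\|_\infty\le L\|f_h\|_\infty$. Consequently,

$$\|\widehat\phi\|_\infty=O(\|h\|). \tag{4.2}$$

## 5. Error Estimates for the Update Strategies

We define the updates through the solution of (4.1) for $h=\theta-\theta_0$:

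$$\mathcal C_1=u_0+\widehat u,\qquad\mathcal C_2=\Pi_{[a,b]}(u_0+\widehat u),\qquad\mathcal C_3=\Pi_{[a,b]}(\phi_0+\widehat\phi).$$

This does not presuppose that the solution is differentiable. Part (d) below shows that these are the updates of Section 1.

**Theorem 5.1.** *Under (A1)–(A3), the following statements hold.*

*(a) $\|\mathcal C_3-u[\theta]\|_p=o(\|\theta-\theta_0\|)$ for all $p\in[1,\infty]$.*

*(b) $\mathcal C_2,\mathcal C_3\in U_{\rm ad}$ and $|\mathcal C_2-u[\theta]|\le|\mathcal C_1-u[\theta]|$ a.e., for every $\theta\in\Theta$.*

*(c) $\|\mathcal C_i-u[\theta]\|_p=o(\|\theta-\theta_0\|)$ for $i=1,2$ and all $p\in[1,\infty)$.*

*(d) At $\theta_0$, the map $u[\cdot]$ is B-differentiable into $L^p$ for all $p\in[1,\infty)$, and $\phi[\cdot]$ is B-differentiable into $L^\infty$. The derivatives are $u'[\theta_0]h=\widehat u$ and $\phi'[\theta_0]h=\widehat\phi$.*

*Proof.* The difference $\mathcal C_3-\mathcal C_1$ is the function $r$ of Lemma 4.1 for $\psi=\widehat\phi$. By (4.2),

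$$\|\mathcal C_3-\mathcal C_1\|_p=o(\|h\|)\qquad\text{for }1\le p<\infty. \tag{5.1}$$

(a) Define the residual $\rho\in L^\infty$ by

$$\phi_0+\widehat\phi=g(\theta)+\rho-G(\theta)\mathcal C_3 . \tag{5.2}$$

Applying $\Pi_{[a,b]}$ shows that $\mathcal C_3$ solves (3.1) with bounds $a,b$ and $f=g(\theta)+\rho$. The function $u[\theta]$ solves it with $f=g(\theta)$. For small $h$, Proposition 3.2 therefore gives

$$\|\mathcal C_3-u[\theta]\|_\infty\le L\,\|\rho\|_\infty . \tag{5.3}$$

Inserting $\phi_0+\widehat\phi=g_0+f_h-G_0\mathcal C_1$ into (5.2), we find

$$\begin{aligned}
\rho={}&G_0(\mathcal C_3-\mathcal C_1)+\big(G(\theta)-G_0\big)(\mathcal C_3-u_0)\\
&+\big(G(\theta)-G_0-G'(\theta_0)h\big)u_0-\big(g(\theta)-g_0-g'(\theta_0)h\big).
\end{aligned} \tag{5.4}$$

We estimate the four terms in $L^\infty$. The first is $o(\|h\|)$ by (A2) and (5.1) with $p=q$. The second is $O(\|h\|^2)$ by (A3) and (4.2), because $|\mathcal C_3-u_0|\le|\widehat\phi|$. The last two are $o(\|h\|)$ by (A3). So $\|\rho\|_\infty=o(\|h\|)$. This proves (a) for $p=\infty$, and for all other $p$ since $|D|<\infty$.

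(b) Both $\mathcal C_2$ and $\mathcal C_3$ are projections of bounded functions, so they lie in $U_{\rm ad}$. The inequality is (2.1) with $y=\mathcal C_1$ and $z=u[\theta]$.

(c) The case $i=1$ follows from (a) and (5.1). The case $i=2$ then follows from (b).

(d) We know that $\widehat u$ and $\widehat\phi$ are positively homogeneous in $h$. The remainder estimate for $u[\cdot]$ is (c) with $i=1$. For $\phi[\cdot]$, equation (5.2) gives

$$\phi_0+\widehat\phi-\phi[\theta]=\rho-G(\theta)\big(\mathcal C_3-u[\theta]\big).$$

This is $o(\|h\|)$ in $L^\infty$ by the proof of (a), since $\|G(\theta)\|_{\infty\to\infty}$ is bounded near $\theta_0$. □

The next statement contains [4, Lemma 4.7 and Corollary 7.2].

**Corollary 5.2.** *Under (A1)–(A3), $\|\mathcal C_i-u[\theta]\|_\infty=O(\|\theta-\theta_0\|)$ for $i=1,2$.*

*Proof.* Lemma 4.1 gives $|\mathcal C_3-\mathcal C_1|\le|\widehat\phi|$. Now use (4.2) and parts (a) and (b) of the theorem. □

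**Remark 5.3.** As pointed out in [4], part (c) does not extend to $p=\infty$. For an example, take $D=(-1,1)$, $a=0$, $b=\infty$, $G=0$, $g(\theta)(x)=x+\theta$ and $\theta_0=0$. For $0<\theta<1$, both $\mathcal C_1$ and $\mathcal C_2$ vanish on $(-1,0)$, where $u[\theta]$ has essential supremum $\theta$.

## 6. An Application in Optimal Control

Let $\Theta=H$ be a Hilbert space and $\gamma>0$. Let $\mathcal S:L^2\to H$ be a bounded linear operator whose adjoint is bounded from $H$ to $L^\infty$. The elliptic boundary control problem of [4, Section 8] has this structure. The minimizer of

$$\tfrac12\|\mathcal Su-\theta\|_H^2+\tfrac\gamma2\|u\|_2^2\qquad\text{over }u\in U_{\rm ad}$$

is characterized by $(\mathcal O_\theta)$ with $g(\theta)=\gamma^{-1}\mathcal S^\star\theta$ and $G(\theta)=\gamma^{-1}\mathcal S^\star\mathcal S$. Assumptions (A1)–(A3) hold with $q=2$, so Theorem 5.1 applies.

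Since $G$ is constant, (5.3) holds for every $\theta$. Since $g$ is also linear, only the first term of (5.4) remains. We obtain

$$\|\mathcal C_3-u[\theta]\|_\infty\le L\,\|G_0\|_{2\to\infty}\,\|\mathcal C_3-\mathcal C_1\|_2\qquad\text{for all }\theta\in H.$$

For these problems, the $L^2$ distance between the two updates thus bounds the maximum error of $\mathcal C_3$, for perturbations of any size.
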